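\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Age Formulas for the Multi-Stream
M/G/1/1 Preemptive Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent Poisson streams of updates share one bufferless server. Service
times are i.i.d.\ with an arbitrary distribution and are independent of the
arrivals, and every new update preempts the one in service. Najm and Telatar
found the average age and the average peak age of each stream in this system.
We give a short proof of both formulas, as almost sure limits. Read backward
from a fixed instant, the age is a sum of exponential gaps stopped at the first
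success in a sequence of independent trials, so its mean is a geometric series.
The peak ages form a telescoping sum, to which the law of large numbers applies.
Neither the distribution nor the second moment of the interdeparture time is
needed.
\end{abstract}

\section{Introduction}

Work on status updates, e.g.\ \cite{KYG,YK,NYS}, measures the freshness of a
monitor's information by its \emph{age} $\Delta(t)=t-u(t)$, where $u(t)$ is the
generation time of the newest update received by time $t$. Two long-run
summaries of this process are in common use. The \emph{average age} \cite{KYG} is
\begin{equation}\label{eq:avg}
  \Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,\mathrm{d}t .
\end{equation}
The \emph{average peak age} \cite{CCE} is
\begin{equation}\label{eq:peak}
  \Delta_{peak}=\lim_{N\to\infty}\frac1N\sum_{j=1}^N K_j ,
\end{equation}
where $K_j$ is the age just before the $j^{th}$ reception.

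This paper concerns the multi-stream M/G/1/1 preemptive queue, in which $M$
Poisson streams share a server and each new update displaces the one being
served. Its average age was found in \cite{YK} for exponential service and in
\cite{NYS} for a single stream. Najm and Telatar \cite{NT} obtained both
\eqref{eq:avg} and \eqref{eq:peak} for any number of streams and a common general
service time. They express the area under the age curve through the system time
$T$ and the interdeparture time $Y$, compute the moment generating function of
$Y$ from the flow graph of a four-state semi-Markov chain, and differentiate it
twice.

Later derivations treat other or wider models, but they too analyze the interval
between two successful updates. For one stream with renewal arrivals, Soysal and
Ulukus \cite{SU} write this interval as a geometric random sum and compute its
first two moments. For the same model, Inoue et al.\ \cite{IMTT} decompose the
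stationary age into independent terms by a sample path formula, and Kesidis,
Konstantopoulos and Zazanis \cite{KKZ} do so by Palm inversion. Jiang and Miyoshi
\cite{JM} allow several streams with different service distributions. They
combine Palm inversion, Neveu's exchange formula and the Laplace transform of $Y$
to obtain the transform of the age, and from it the mean. Recent analyses of
other preemption rules \cite{MLC,MAUCY} also pass through $T$ and $Y$.

We prove the theorem of \cite{NT} without studying this interval. Standing at a
fixed time $t$, we inspect the earlier updates, newest first. Each has been
received by $t$ exactly when its service time fits in the gap that follows it,
and this holds for the newest one too if its gap is cut off at $t$. The
inspections are therefore i.i.d.\ trials, and the age is the total length of the
gaps up to the first success. Its mean takes one line to compute.

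The formulas are not new, and the ingredients have precedents. The closest are
\cite{SU,KKZ}, which use the same success criterion and a stopped sum of gaps,
running forward from a successful update. For a single Poisson stream, the
decomposition in \cite{KKZ} is equivalent in law to our representation
\eqref{eq:rep}. Describing a stationary queue by reading its input backward is a
classical idea of Loynes \cite{Loynes}, and a representation of the age in a
similar spirit is known for networks with exponential service \cite{NIA}. The
relation between peak age, system time and reception rate that underlies
\eqref{eq:tele} is also known \cite[Remark~1]{JM}. Our contribution is to read the
stopped sum directly off the past of a fixed instant, which removes the area
calculation, the Palm calculus and the transforms from the proof.

Section~\ref{sec:model} fixes the model and recalls the standard facts we use.
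Section~\ref{sec:age} contains the proof.

\section{System Model}\label{sec:model}

Stream $i\in\{1,\dots,M\}$ generates updates as a Poisson process of rate
$\lambda_i>0$, independently of the other streams. Equivalently, updates form one
Poisson process of rate $\lambda=\lambda_1+\dots+\lambda_M$, and each carries an
independent stream label $C$ with $\Prob(C=i)=p_i=\lambda_i/\lambda$. Each update
also carries a service time $S\in[0,\infty)$. Service times are i.i.d.\ and
independent of the generation times and labels. We assume neither a density nor
any finite moment for $S$.

An update enters service as soon as it is generated, and any update still in
service is discarded. Thus \emph{an update is received if and only if its service
time is at most the time until the next generation}. We call such an update
successful. Throughout, we fix a stream $i$, and $\Delta(t)$ and $K_j$ refer to
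that stream.

We let the input run over the whole real line. This loses no generality. The fate
of an update does not depend on anything that precedes it. Hence a system started
at time $0$, in any state and with any finite age, has the same age as ours once
a stream-$i$ update generated after $0$ has been received. This happens in almost
surely finite time (see the proof of Theorem~\ref{thm:main}), so the limits
\eqref{eq:avg} and \eqref{eq:peak} are the same in both systems.

Besides the strong law of large numbers, we use two textbook facts.
\begin{itemize}
\item[(F1)] Seen from a fixed time $t$, forward or backward, the distance to the
nearest point of a Poisson process of rate $\lambda$ and the gaps that follow are
i.i.d.\ exponential with rate $\lambda$. (The reflection of the process about $t$
is again Poisson.)
\item[(F2)] If $(\xi_n)_{n\in\mathbb Z}$ are i.i.d., $f$ is measurable and
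$R_n=f(\xi_n,\xi_{n-1},\dots)$ is integrable, then
$\frac1n\sum_{k=1}^nR_k\to\E(R_1)$ almost surely. This is Birkhoff's ergodic
theorem for an i.i.d.\ sequence \cite[Ch.~6]{Durrett}.
\end{itemize}

\section{Age of Each Stream in the Preemptive Queue}\label{sec:age}

Write $P_\lambda=\E(e^{-\lambda S})>0$. Let $X$ be exponential with rate
$\lambda$ and independent of $(C,S)$, and set
\[
  I=\ind\{C=i,\ S\le X\}.
\]
Since $\Prob(X\ge S\mid C,S)=e^{-\lambda S}$, we have
\begin{equation}\label{eq:q}
  q:=\E(I)=p_iP_\lambda,\qquad \E(SI)=p_i\,\E\big(Se^{-\lambda S}\big).
\end{equation}
Here $q>0$, and $\E(SI)$ is finite because $xe^{-\lambda x}$ is bounded on
$[0,\infty)$. The theorem rests on a single lemma.

\begin{lemma}\label{lem:back}
For every fixed $t$, $\E(\Delta(t))=1/(\lambda_iP_\lambda)$.
\end{lemma}

\begin{figure}[!t]
\centering
\begin{tikzpicture}[x=1cm,y=1cm,font=\footnotesize]
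  \draw[->] (-0.3,0)--(7.6,0);
  \foreach \x/\l in {0/{a_4},2.1/{a_3},3.6/{a_2},5.6/{a_1},7/{a_0=t}}
    {\draw (\x,-0.1)--(\x,0.55); \node[below] at (\x,-0.1) {$\l$};}
  \fill (0,0.2) rectangle (1.2,0.35);
  \fill (2.1,0.2) rectangle (3.6,0.35);
  \draw (3.6,0.2) rectangle (4.7,0.35);
  \fill (5.6,0.2) rectangle (7,0.35);
  \node at (1.05,0.7) {received};
  \node at (2.85,0.7) {preempted};
  \node at (4.6,0.7) {other stream};
  \node at (6.3,0.7) {in service};
  \foreach \x/\k in {1.05/4,2.85/3,4.6/2,6.2/1}
    \node[below] at (\x,-0.05) {$X_{\k}$};
  \draw[<->] (0,-0.8)--node[fill=white]{$\Delta(t)$}(7,-0.8);
\end{tikzpicture}
\caption{Looking backward from $t$. Bars show time in service and are filled for
stream $i$. Here $I_1=I_2=I_3=0$ and $I_4=1$.}
\label{fig:back}
\end{figure}

\begin{proof}
Put $a_0=t$ and let $a_1>a_2>\cdots$ be the generation times before $t$, of all
streams (Fig.~\ref{fig:back}). Let $C_k$ and $S_k$ be the label and service time
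of the update generated at $a_k$, and set
\[
  X_k=a_{k-1}-a_k,\qquad I_k=\ind\{C_k=i,\ S_k\le X_k\}.
\]
By (F1), the pairs $(X_k,I_k)$, $k\ge1$, are i.i.d.\ copies of $(X,I)$.

The update generated at $a_k$ has been received by time $t$ if and only if
$S_k\le X_k$. For $k\ge2$ this says that it finished before being preempted, and
for $k=1$ that it finished by time $t$. So $u(t)=a_L$, where
$L=\min\{k:I_k=1\}$ is almost surely finite since $q>0$. Therefore
\begin{equation}\label{eq:rep}
  \Delta(t)=\sum_{k=1}^{L}X_k=\sum_{k\ge1}X_k\prod_{l<k}(1-I_l).
\end{equation}
The terms are nonnegative, and the factors within each term are independent.
Hence, as in Wald's identity,
\[
  \E(\Delta(t))=\sum_{k\ge1}\frac{(1-q)^{k-1}}{\lambda}
  =\frac1{\lambda q}=\frac{1}{\lambda_iP_\lambda}.\qedhere
\]
\end{proof}

\begin{thm}[Najm and Telatar \cite{NT}]\label{thm:main}
In the model of Section~\ref{sec:model}, the limits \eqref{eq:avg} and
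\eqref{eq:peak} exist almost surely for every stream $i$, and
\begin{enumerate}
\item the average age equals
\begin{equation}\label{eq:main1}
  \Delta_i=\frac1{\lambda_iP_\lambda},
\end{equation}
\item the average peak age equals
\begin{equation}\label{eq:main2}
  \Delta_{peak,i}=\frac1{\lambda_iP_\lambda}
  +\frac{\E\big(Se^{-\lambda S}\big)}{P_\lambda}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
1) Let $\xi_n$ list the updates generated in $(n-1,n]$, with their labels,
service times and generation times measured from $n-1$. The $\xi_n$ are i.i.d.
By \eqref{eq:rep}, $R_n=\int_{n-1}^n\Delta(t)\,\mathrm{d}t$ is a fixed measurable
function of $(\xi_n,\xi_{n-1},\dots)$, and by Lemma~\ref{lem:back} and Tonelli's
theorem its mean is $1/(\lambda_iP_\lambda)$. So (F2) gives \eqref{eq:main1} along
integer values of $\tau$. Since $\int_0^\tau\Delta(t)\,\mathrm{d}t$ is
nondecreasing in $\tau$, the limit holds along all $\tau$.

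2) Now look forward from time $0$. Let $b_1<b_2<\cdots$ be the generation times
after $0$, of all streams. Let $\tilde S_k$ be the service time of the $k^{th}$ of
these updates, and let $\tilde I_k$ indicate that it belongs to stream $i$ and
that $\tilde S_k\le b_{k+1}-b_k$. By (F1), the pairs $(\tilde S_k,\tilde I_k)$ are
i.i.d.\ copies of $(S,I)$. As $q>0$, almost surely infinitely many $\tilde I_k$
equal $1$.

Let $t_j$ and $T_j$, $j\ge1$, be the generation and service times of the
$j^{th}$ successful stream-$i$ update among these. (At most one update generated
earlier is received after time $0$, and omitting its peak does not change
\eqref{eq:peak}.) Just before the reception at $t_j+T_j$, the monitor holds the
update generated at $t_{j-1}$, where $t_0$ denotes the time stamp it holds before
the first of these receptions. Thus
\[
  K_j=(t_j-t_{j-1})+T_j .
\]
Let $n$ be the index for which $b_n=t_N$. The sum of the peaks telescopes:
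\begin{equation}\label{eq:tele}
  \frac1N\sum_{j=1}^NK_j
  =\frac{b_n-t_0+\sum_{k=1}^n\tilde S_k\tilde I_k}{\sum_{k=1}^n\tilde I_k}.
\end{equation}
Divide numerator and denominator by $n$, and note that $n\ge N\to\infty$. By the
strong law of large numbers, \eqref{eq:tele} converges almost surely to
$(1/\lambda+\E(SI))/\E(I)$. By \eqref{eq:q}, this is \eqref{eq:main2}.
\end{proof}

The proof shows why \eqref{eq:main1} is so simple: one looks back over $1/q$ gaps
on average, and a gap has mean $1/\lambda$. The other streams enter only through
$\lambda$. Since $I=0$ unless $C=i$, their service times play no role. So if each
stream has its own service distribution, as in \cite{JM}, the proof applies
unchanged, with $S$ in \eqref{eq:main1} and \eqref{eq:main2} distributed as the
service time of stream $i$.

Although the theorem does not need it, \eqref{eq:rep} also gives the whole
distribution of the age, first derived by Palm calculus in
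\cite[Proposition~2]{JM}.

\begin{corollary}
In the model of Section~\ref{sec:model}, for every fixed $t$ and $s\ge0$,
\[
  \E\big(e^{-s\Delta(t)}\big)
  =\frac{\lambda_iP_{\lambda+s}}{s+\lambda_iP_{\lambda+s}}.
\]
\end{corollary}

\begin{proof}
Integrating over $X\ge S$ gives
$\alpha:=\E(Ie^{-sX})=\lambda_iP_{\lambda+s}/(\lambda+s)$, and so
$\beta:=\E((1-I)e^{-sX})=\lambda/(\lambda+s)-\alpha$. Splitting according to the
value of $L$ in \eqref{eq:rep}, the transform is
$\sum_{k\ge1}\beta^{k-1}\alpha=\alpha/(1-\beta)$, which is the stated expression.
\end{proof}

\section{Conclusion}

We proved the formulas of \cite{NT} for the average age and the average peak age
in the multi-stream M/G/1/1 preemptive queue, for every service distribution and
as almost sure limits. The first comes from a geometric series and the ergodic
theorem, and the second from a telescoping sum and the law of large numbers. The
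argument uses two features of the model: every update starts service at once, so
its fate is decided by a single gap, and the gaps seen backward from a fixed time
are i.i.d. It does not apply as it stands to policies that block or store
updates.

\end{document}
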